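# A short proof of Shapiro's epiconvergence theorem for risk averse stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real valued law invariant convex risk measure on $L_p$, $1\le p<\infty$, and a random lower semicontinuous cost that is $p$-integrable and locally has a $p$-integrable minorant. Shapiro proved that the resulting objective is lower semicontinuous, and that its estimates from an iid sample epiconverge to it with probability one. We give a short proof of this theorem, including the Law of Large Numbers and the continuity of the risk measure on which it rests. The only limit theorems we quote are the scalar strong law and monotone and dominated convergence. The proof works on any separable metric decision space.

**Key Words:** law invariant risk measures, stochastic programming, Law of Large Numbers, epiconvergence, sample average approximation.

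**Mathematics Subject Classification:** Primary: 90C15, 62F12. Secondary: 60F15, 49J45.

## 1 Introduction

A decision with a random cost often has to be chosen from a sample, because the underlying distribution is unknown or hard to integrate against. One then wants to know that a large sample leads to a nearly optimal decision. We consider this question for the risk averse problem

$$\min_{x\in\mathcal X}\ \{g(x):=\rho(G_x)\}.\tag{1.1}$$

Here $\mathcal X$ is a nonempty separable metric space, $\xi$ is a random vector with values in $\Xi\subset\mathbb R^d$, and $G:\mathcal X\times\Xi\to\mathbb R$ is the cost. We write $G_x$ both for the function $G(x,\cdot)$ and for the random variable $G(x,\xi)$.

As in Shapiro [13], the probability space $(\Omega,\mathcal F,P)$ is the unit interval with its Lebesgue sigma algebra and Lebesgue measure. The risk measure $\rho$ is a real valued functional on $\mathcal Z:=L_p(\Omega,\mathcal F,P)$, $p\in[1,\infty)$. We need three properties.

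(A1) *Monotonicity:* $\rho(Z)\le\rho(Z')$ whenever $Z\le Z'$ a.e.

(A2) *Convexity:* $\rho$ is a convex function on $\mathcal Z$.

(A3) *Law invariance:* $\rho(Z)$ is determined by the cumulative distribution function (cdf) $F$ of $Z$. We also denote it by $\rho(F)$.

The law invariant convex risk measures of [13] have these properties. They are also translation equivariant, which we do not use.

Let $\xi_1,\xi_2,\dots$ be independent identically distributed (iid) copies of $\xi$. For a function $f$ on $\Xi$ put

$$\hat\rho_N(f):=\rho\Big(\sum_{i=1}^N f(\xi_i)\,\mathbf 1_{((i-1)/N,\;i/N]}\Big).\tag{1.2}$$

This is the value of $\rho$ at the empirical cdf of $f(\xi_1),\dots,f(\xi_N)$, and by (A1) it is monotone in $f$. The sample version of (1.1) is

$$\min_{x\in\mathcal X}\ \{\hat g_N(x):=\hat\rho_N(G_x)\}.\tag{1.3}$$

Norms and values of $\rho$ are always computed with the sample held fixed, and "with probability one" (w.p.1) refers to the sample.

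Our purpose is to simplify the proof of the main result of [13], its Theorem 3.1. For $\mathcal X=\mathbb R^n$, and under conditions (C1)–(C3) below, it states that $g$ is lower semicontinuous and that $\hat g_N$ epiconverges to $g$ w.p.1. In Section 2 we obtain the underlying Law of Large Numbers, [13, Theorem 2.1], from a triangle inequality. This takes the place of the Glivenko–Cantelli theorem, pointwise convergence of quantiles and uniform integrability. In Section 3 both halves of epiconvergence are read off from one chain of inequalities, with no dual representation or Lipschitz regularization. Earlier proofs, and the ideas taken from them, are discussed in each section.

Like [13], we use the fact that if $f(\xi)$ is measurable, then the $f(\xi_i)$ are iid copies of it. This is clear for Borel $f$, and the general case reduces to that one. Indeed, Lusin's theorem gives compact sets $K_j\subset\Omega$, with union of full measure, on each of which $\xi$ and $f(\xi)$ are continuous. Then $f$ is continuous on each compact set $\xi(K_j)$, and the union of these sets carries the law of $\xi$.

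## 2 Law of Large Numbers for empirical risk

We begin with a known continuity property [12], and include its proof.

**Lemma 2.1** *If $\rho:\mathcal Z\to\mathbb R$ satisfies* (A1) *and* (A2)*, then it is norm continuous.*

**Proof.** Let $\|Y_k-Y\|_p\to0$. It suffices to show that every subsequence has a further subsequence along which $\rho(Y_k)\to\rho(Y)$, so we may assume that $\|Y_k-Y\|_p\le k^{-3}$. Then $W:=\sum_k k|Y_k-Y|$ belongs to $\mathcal Z$, and by (A1)

$$\rho(Y-W/k)\le\rho(Y_k)\le\rho(Y+W/k).$$

Both bounds tend to $\rho(Y)$, because $t\mapsto\rho(Y+tW)$ is a finite convex function on $\mathbb R$ and hence continuous. ∎

**Theorem 2.1** *Let $\rho:\mathcal Z\to\mathbb R$ satisfy* (A1)–(A3)*. Let $Z_1,Z_2,\dots$ be iid with cdf $F$ and finite $p$-th moment, and let $\hat F_N$ be the empirical cdf of $Z_1,\dots,Z_N$. Then $\rho(\hat F_N)\to\rho(F)$ w.p.1.*

**Proof.** Let $Q(u):=\inf\{t:F(t)\ge u\}$ for $u\in(0,1)$, so that $Q(u)\le t$ if and only if $u\le F(t)$. Define $Q_N$ from $\hat F_N$ in the same way. Then $Q,Q_N\in\mathcal Z$ have cdfs $F,\hat F_N$. By Lemma 2.1 it suffices to show that $\|Q_N-Q\|_p\to0$ w.p.1.

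For each $t\in\mathbb R$ the strong law gives

$$\big\|\mathbf 1_{\{Q_N\le t\}}-\mathbf 1_{\{Q\le t\}}\big\|_p^p=|\hat F_N(t)-F(t)|\to0\quad\text{w.p.1}.$$

Hence, if $s$ is a finite linear combination of indicators $\mathbf 1_{(-\infty,t]}$, then $\|s(Q_N)-s(Q)\|_p\to0$ w.p.1. For such $s$ the strong law also gives

$$\|Q_N-s(Q_N)\|_p^p=\frac1N\sum_{i=1}^N|Z_i-s(Z_i)|^p\to\|Q-s(Q)\|_p^p\quad\text{w.p.1}.$$

By the triangle inequality,

$$\limsup_{N\to\infty}\|Q_N-Q\|_p\le2\,\|Q-s(Q)\|_p\quad\text{w.p.1}.\tag{2.1}$$

Apply this to the countably many functions $s_m(z):=m^{-1}\lceil mz\rceil\,\mathbf 1_{(-m,m]}(z)$, $m\in\mathbb N$. Since

$$\|Q-s_m(Q)\|_p\le m^{-1}+\big\|Q\,\mathbf 1_{\{|Q|\ge m\}}\big\|_p\to0,$$

the left side of (2.1) vanishes w.p.1. ∎

Lemma 2.1 is due to Ruszczyński and Shapiro [12]. The series $W$ is the classical device for proving automatic continuity; see Biagini and Frittelli [2] and Gao and Xanthos [4].

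The reduction of Theorem 2.1 to $\|Q_N-Q\|_p\to0$ follows [13]. That limit is the known convergence of empirical measures in Wasserstein distance (see Bickel and Freedman [3]). The later and more general treatments [4, 7, 8] pass through weak convergence of the empirical measures together with convergence of their moments. Estimate (2.1) needs neither weak convergence nor an interchange of the limit in $N$ with an integral. It follows the pattern of the usual proof of Mourier's strong law in Banach spaces [10], in which one approximates by finitely valued variables and applies the scalar law to the error.

## 3 Convergence of empirical risk averse programs

Recall (see [11, Chapter 7]) that functions $\phi_N:\mathcal X\to\mathbb R$ *epiconverge* to $\phi$ if at every $x\in\mathcal X$:

(i) $\liminf_N\phi_N(x_N)\ge\phi(x)$ for every sequence $x_N\to x$;

(ii) $\limsup_N\phi_N(x_N)\le\phi(x)$ for some sequence $x_N\to x$.

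The conditions on the cost are those of [13].

(C1) $G_x\in\mathcal Z$ for all $x\in\mathcal X$.

(C2) $G$ is random lower semicontinuous. That is, each function $G(\cdot,\xi(\omega))$ is lower semicontinuous, and for every open $O\subset\mathcal X\times\mathbb R$ the set $\{\omega:\operatorname{epi}G(\cdot,\xi(\omega))\cap O\ne\emptyset\}$ is measurable.

(C3) Each point of $\mathcal X$ has a neighborhood $V$ for which there is $h\in\mathcal Z$ with $\inf_{x\in V}G_x\ge h$ a.e.

**Theorem 3.1** *Let $\rho:\mathcal Z\to\mathbb R$ satisfy* (A1)–(A3)*, let $G$ satisfy* (C1)–(C3) *on a separable metric space $\mathcal X$, and let the sample be iid. Then $g$ is lower semicontinuous, and $\hat g_N$ epiconverges to $g$ w.p.1.*

**Proof.** Among the open balls with rational radius and center in a fixed countable dense set, let $\mathcal B$ consist of those on which $G$ has a minorant $h$ as in (C3). This family is countable, and every point lies in members of $\mathcal B$ of arbitrarily small diameter.

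For $B\in\mathcal B$ put $G_B:=\inf_{y\in B}G_y$. This variable is measurable by (C2), since $G_B<a$ exactly when the epigraph meets $B\times(-\infty,a)$. It belongs to $\mathcal Z$, since $h\le G_B\le G_y$ for $y\in B$. By monotonicity of (1.2),

$$\hat\rho_N(G_B)\le\inf_B\hat g_N\le\hat\rho_N(G_y),\qquad y\in B.$$

Apply Theorem 2.1 at both ends, with $y$ running through a fixed minimizing sequence for $g$ on $B$. Over all $B\in\mathcal B$ this makes countably many applications. Hence, outside a single null set,

$$\rho(G_B)\le\liminf_{N\to\infty}\,\inf_B\hat g_N\le\limsup_{N\to\infty}\,\inf_B\hat g_N\le\inf_B g\qquad\text{for all }B\in\mathcal B.\tag{3.1}$$

Fix a sample for which (3.1) holds. The rest of the argument is deterministic.

Let $x\in\mathcal X$, and choose $B_k\in\mathcal B$ with $x\in B_k\subset B_1$ and $\operatorname{diam}B_k\to0$. By lower semicontinuity $G_{B_k}\to G_x$ pointwise on $\Omega$. Since $G_{B_1}\le G_{B_k}\le G_x$, dominated convergence gives convergence in $\mathcal Z$, and by Lemma 2.1

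$$\rho(G_{B_k})\to g(x).\tag{3.2}$$

As $g\ge\rho(G_{B_k})$ on $B_k$, the function $g$ is lower semicontinuous at $x$.

If $x_N\to x$, then for each $k$ the points $x_N$ eventually lie in $B_k$. The left end of (3.1) gives $\liminf_N\hat g_N(x_N)\ge\rho(G_{B_k})$, and (i) follows from (3.2).

For (ii) put

$$r_N:=\inf_{y\in\mathcal X}\max\{\operatorname{dist}(y,x),\ \hat g_N(y)-g(x)\}\ge0.$$

Restrict $y$ to $B_k$. Since $\inf_{B_k}g\le g(x)$, the right end of (3.1) gives $\limsup_N r_N\le\operatorname{diam}B_k$ for every $k$. Thus $r_N\to0$. Points $x_N$ at which the maximum is less than $r_N+1/N$ then satisfy (ii). ∎

The case $\mathcal X=\mathbb R^n$ contains [13, Theorem 3.1]. Taking infima over small balls goes back to Wald [14], and the lower bound $\hat\rho_N(G_B)$ is already used in [13]. For the expectation the theorem is due to Artstein and Wets [1]. Describing a random lower semicontinuous function by countably many local infima is the scalarization of Korf and Wets [6].

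In [13], the lower bound in (3.2) and the lower semicontinuity of $g$ come from the dual representation of $\rho$, attainment of the supremum in it, and Fatou's lemma. The null sets for (i) are collected by a covering argument at each accuracy level. Part (ii) needs a separate lemma on countable approximating sets and a diagonal selection. Above, the balls are fixed before any point or accuracy is chosen, so (3.1) accounts for all null sets in both parts.

Milz and Surowiec [9] treat infinite dimensional decision spaces. The closest proof we know is that of Melnikov and Milz [8, Theorem 2], which covers nonnegative costs, separable metric spaces and more general sampling schemes. They already replace duality in the proof of (i) by dominated convergence and norm continuity, as we do in (3.2). They apply this to Lipschitz regularizations, in the manner of Hess [5]. Their route uses translation equivariance, a characterization of lower epilimits, and an extension from a dense set of points. For (ii) they quote the lower semicontinuity of $g$ from [13] and a lemma on countable approximating sets, and then make a diagonal selection. These steps are not needed above.

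Consistency of (1.3) now follows by the standard argument.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, let $\mathcal X$ be nonempty and compact. Then w.p.1 the optimal value $\hat\vartheta_N$ of* (1.3) *tends to the optimal value $\vartheta$ of* (1.1)*, and the distance from any optimal solutions $\hat x_N$ of* (1.3) *to the solution set of* (1.1) *tends to zero.*

**Proof.** Fix a sample for which epiconvergence holds. The lower semicontinuous function $g$ has a minimizer, and (ii) at that point gives $\limsup_N\hat\vartheta_N\le\vartheta$. Property (i) also holds along subsequences, as one sees by filling the gaps with the limit point. By compactness, $\liminf_N\hat g_N(x_N)\ge\vartheta$ for every sequence $x_N\in\mathcal X$. Hence $\hat\vartheta_N\to\vartheta$. By (i) again, every cluster point $x$ of $\hat x_N$ satisfies $g(x)\le\vartheta$, and compactness gives the last assertion. ∎

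This contains [13, Theorem 3.3], because (C1)–(C3) pass from $\mathbb R^n$ to any nonempty closed subset $\mathcal X$. Only the measurability in (C2) needs checking. A relatively open subset of $\mathcal X\times\mathbb R$ is a countable union of compact sets, and a closed epigraph meets a compact set exactly when it meets the open $1/j$-neighborhood of that set for every $j\in\mathbb N$.
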